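# Forced Re-entries of Prescribed Points in the Minimum Norm Point Algorithm over the Intersection of a Polytope and an Affine Set

Claude

*Autonomous unpublished manuscript*

**Abstract**

The algorithm of Fujishige, Liu and Zhang finds the minimum-norm point in the intersection of a polytope and $k$ hyperplanes by inserting points into a corral and deleting them. We mark $M$ of the given points and ask how many times marked points must enter the corral when all insertions are chosen as well as possible. We show that the worst case, over instances with arbitrarily many unmarked points and hyperplanes, is exactly the value $G(M)$ of a game on the subsets of an $M$-element set. It is at least $\Omega(M^2/\log M)$ and at most $M^{O(\log M)}$.

The worst case is attained by nondegenerate instances whose affine set is a line, where the algorithm is the simplex method. Thus there are simple polytopes on which every strictly monotone path from a given vertex to the optimum leaves $M$ prescribed facets nearly $M^2$ times. Every lower bound for connected layer families carries over to this count. Our instances have very many unmarked points, so they give no superlinear bound in the total number of points.

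## 1. Introduction

P. Wolfe [14] gave a finite algorithm for the minimum-norm point of a polytope. S. Fujishige, X. Liu and X. Zhang [7] extended it to the problem

$$
\begin{aligned}
\textbf{(P)}\quad \text{Minimize}\quad & \|x\|\\
\text{subject to}\quad & x\in \mathrm C(P)\cap V_k,
\end{aligned}\tag{1.1}
$$

where $\mathrm C(P)$ is the convex hull of a set $P$ of $m$ points in $\mathbf R^n$ and $V_k$ is the intersection of $k$ hyperplanes. Their algorithm terminates because no corral occurs twice. A single point, however, may enter and leave the corral many times. If a suitable insertion rule could keep such returns rare, finiteness could be strengthened to a linear bound on the number of major cycles.

Particular rules are known to be bad. J. A. De Loera, J. Haddock and L. Rademacher [4] and Y. Disser and N. Mosis [5] proved exponential lower bounds for several insertion rules in Wolfe's algorithm. E. Bach, Y. Disser, S. Huiberts and N. Mosis [1] proved one for all rules of an active-set method that *maximizes* a convex function.

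For linear objectives, V. Klee and D. W. Walkup [10], M. J. Todd [13] and F. Santos [12] constructed polyhedra on which paths must return to a facet. These examples and their products exceed the Hirsch bound by a constant factor, and we know of no published example that does more; see also [2]. F. Eisenbrand, N. Hähnle, A. Razborov and T. Rothvoß [6] obtained a nearly quadratic bound for *connected layer families*, which abstract the graphs of polyhedra, but their families do not come with polyhedra.

In this paper we count the entries of $M$ marked points under the best choice of insertions, with no restriction on the rest of the instance. Let $E(M)$ be the worst case of this count. We prove the following.

(a) $E(M)$ equals the value $G(M)$ of a finite game.

(b) The worst case is attained by a nondegenerate instance with $n=k+1$, started by Step 0 of [7]. Hence neither the quadratic objective nor degeneracy increases $E(M)$.

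(c) $E(M)\ge\lambda-1$ whenever a connected layer family on $M$ elements has $\lambda$ layers. In particular, $E(M)=\Omega(M^2/\log M)$.

So no insertion rule lets each marked point enter only $o(M/\log M)$ times. Moreover, a polynomial bound on $E(M)$, even for nondegenerate linear programs alone, would give a polynomial bound for all connected layer families.

The main new ingredient is the realization of the game by a simple polytope. Its number of facets grows very rapidly with $M$, and we do not estimate it. Our two estimates of $G(M)$ adapt the arguments of [6] and of G. Kalai and D. J. Kleitman [8, 9], and we do not close the gap between them.

In Section 2 we define $E(M)$ and the game. In Section 3 we prove $E(M)\le G(M)$. In Section 4 we construct instances attaining this bound. Finally, we estimate $G(M)$ in Section 5.

## 2. Problem Description and Preliminaries

### 2.1. Definitions and the Algorithm

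We write $(a,x)$ for the inner product and $\mathrm A(Q)$ for the affine hull of $Q$. As in [7], let $V_k=\{x\mid (a_j,x)=0\ (j=1,\dots,k)\}$. A pair $(Q,x_0)$ with $Q\subseteq P$ is a *corral* if $Q$ is affinely independent and the minimum-norm point $x_0$ of $\mathrm A(Q)\cap V_k$ lies in the relative interior of $\mathrm C(Q)$. The algorithm of [7] runs as follows.

**Step 0:** Apply Wolfe's algorithm to the projections of the points onto $V_k^\perp$, and obtain an initial corral.

**Step 1:** Stop if $x_0=\mathbf 0$. Otherwise find a hyperplane $\hat H:(x_0+\sum_j\alpha_ja_j,x)=\|x_0\|^2$ containing $Q$. If it is not unique, call Procedure Degenerate of [7]. If it is unique, add to $Q$ a point of $P$ lying strictly on the side of the origin, or stop if there is none.

**Steps 2 and 3:** Move $x_0$ toward the minimum-norm point of $\mathrm A(Q)\cap V_k$ within $\mathrm C(Q)$, and delete the points whose weights vanish. Repeat until $(Q,x_0)$ is a corral, and go to Step 1.

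In [7] Step 1 takes the most violating point. We allow any violating point, as Procedure Degenerate already does. An *execution* is the sequence of corrals produced by some sequence of choices. It is *nondegenerate* if Procedure Degenerate is never called.

The norm of $x_0$ strictly decreases along an execution. We use the following consequence of the validity of the algorithm [7, Lemma 3.9, Theorems 3.13 and 4.16], applied to a subset of $P$.

**(F)** *If $Q\subseteq P'\subseteq P$ and $x_0$ is not optimal for the point set $P'$, then the choices can be made so that the next corral is contained in $P'$.*

Let $U\subseteq P$ be a set of $M$ *marked* points. An *entry* occurs whenever a marked point belongs to a corral but not to the preceding one. For a given instance, set $U$ and initial corral, take the least number of entries over all executions. Define $E(M)$ as the supremum of this number over all such data with $|U|=M$.

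### 2.2. A Game on Subsets

Identify $U$ with $\{1,\dots,M\}$. A linear order of all subsets of $U$ is *admissible* if every set precedes its proper subsets. Given such an order, two players play the following game.

At a position $S\ne\emptyset$ the first player removes an element $i\in S$. The second player answers with a new position $T\supseteq S-\{i\}$ that comes after $S$. The game ends at $\emptyset$. The first player minimizes the number of rounds and the second maximizes it. Under optimal play this number is given by $v(\emptyset)=0$ and

$$
v(S)=1+\min_{i\in S}\ \max\{v(T)\mid T\supseteq S-\{i\},\ T\text{ comes after }S\}.\tag{2.1}
$$

Let $G(M)$ be the maximum of $v(S)$ over all $S$ and all admissible orders. It is nondecreasing in $M$, since the sets containing a new element can be placed first.

## 3. An Insertion Rule and Its Validity

We first turn a strategy for the game into a choice of insertions. The choice uses the optimal values of $2^M$ subproblems, so it shows only that a good execution exists. Ordering subsets by their optimal values is the viewpoint of LP-type problems [11].

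**Theorem 3.1:** *For every instance of* **(P)**, *every set of $M$ marked points and every initial corral, some execution has at most $G(M)$ entries.*

(Proof) For $S\subseteq U$ let $\tau(S)$ be the optimal value for the point set $P-S$, with $\tau(S)=\infty$ if the problem is infeasible. Order the subsets by decreasing $\tau$, breaking ties by decreasing cardinality. This order is admissible.

Put $N(Q)=U-Q$. To *settle* a corral means to apply (F) with $P'=P-N(Q)$, for the current $Q$, until $\|x_0\|=\tau(N(Q))$. Settling causes no entries. Settle the initial corral and start the game at $S=N(Q)$. We maintain

$$
S\subseteq N(Q),\qquad \|x_0\|=\tau(S),\qquad \#\text{entries}+|N(Q)-S|\le\#\text{rounds}.\tag{3.1}
$$

Let the first player remove $i$ according to an optimal strategy, and put $R=S-\{i\}$.

If $\tau(R)=\tau(S)$, keep the corral and answer with $R$. If $\tau(R)<\tau(S)$, apply (F) once with $P'=P-R$. This causes at most $|N(Q)-S|+1$ entries. Settle the resulting corral and answer with its set $T=N(Q)$. Then $T\supseteq R$ and $\tau(T)=\|x_0\|<\tau(S)$, so the answer is legal.

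In both cases (3.1) is preserved. After at most $G(M)$ rounds we have $S=\emptyset$, and $x_0$ is optimal. □

## 4. The Worst-Case Instances

We construct a sequence of polyhedra that plays the part of the second player, and then stack them into one polytope. The stacking is of Cayley type. Rescaled polyhedra are also glued together, for a different purpose, by A. E. Black and L. Xue [3].

### 4.1. Definitions

We work in $\mathbf R^{M+1}$ with coordinates indexed by $\{0\}\cup U$ and unit vectors $\chi_i$. For $T\subseteq U$ let $u_T$ be the vector equal to $0$ on $T$ and to $1$ elsewhere. For a vector $y$ put $Z(y)=\{i\in U\mid y(i)=0\}$. A *complex* is a nonempty family of subsets of $U$ closed under taking subsets.

A *stage* is a polyhedron $D$ given by a finite system

$$
y(i)\ge0\quad(i\in U),\qquad (c_l,y)\ge b_l\quad(l\in\Lambda),\tag{4.1}
$$

where $\mathbf 0\neq c_l\ge\mathbf 0$, $b_l>0$, and $c_l=\chi_0$ for some $l$. If $X$ is a nonempty finite set of nonnegative vectors with positive $0$th coordinates, then $\mathrm C(X)+\mathbf R_+^{M+1}$ is a stage. A stage is *simple* if exactly $M+1$ of its inequalities are tight at each vertex.

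Let $\Delta(D)$ be the complex of the sets $T\subseteq U$ on which some point of $D$ vanishes. These are the sets that contain the support of no $c_l$. In particular, $\Delta(D)$ does not depend on the $b_l$.

Vertices $z$ of $D$ and $z'$ of $D'$ are *linked* if some strictly positive vector $c$ is minimized over $D$ at $z$ and over $D'$ at $z'$.

We use a standard fact on perturbations. Suppose that the constant terms defining a pointed polyhedron are changed sufficiently little. Then each new vertex is close to an old vertex at which all its tight inequalities are tight. Adjacent new vertices correspond either to the same old vertex or to the ends of a parallel old edge.

### 4.2. Basic Properties of Stages

Perturbing a stage may destroy zero coordinates of its vertices. The first lemma tells when this can be avoided.

**Lemma 4.1:** *For every stage $D^\circ$ there is a simple stage $D'$ with $\Delta(D')=\Delta(D^\circ)$ such that each vertex $z'$ of $D'$ corresponds to a vertex $z^\circ$ of $D^\circ$ with the following properties.*

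(i) *$Z(z')\subseteq Z(z^\circ)$, and every vector minimized at $z'$ is minimized at $z^\circ$.*

(ii) *If the tangent cone of $D^\circ$ at $z^\circ$ is generated by vectors each having at most one nonzero coordinate in $Z(z^\circ)$, then $Z(z')=Z(z^\circ)$.*

(Proof) Let $h=\sum_{i\in U}\chi_i$. Replace each $b_l$ by $b_l-\delta(c_l,h)$ with $\delta>0$ small, and call the resulting stage $D^\delta$. Then perturb the $b_l$ generically by a much smaller amount to obtain a simple stage $D'$. A vertex $z'$ corresponds to a vertex $z^\delta$ of $D^\delta$, and this to a vertex $z^\circ$. Their sets of tight inequalities increase in this order, which gives (i).

For (ii) put $S=Z(z^\circ)$ and fix $i\in S$. The point $z^\delta+\delta h$ lies in $D^\circ$. Hence $g=z^\delta+\delta h-z^\circ$ is a positive combination of some of the given generators. Since $g(i)>0$, one of them, say $g_i$, has $i$ as its only nonzero coordinate in $S$.

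If inequality $l\in\Lambda$ is tight at $z^\delta$, then $(c_l,g)=0$. Since $c_l$ is nonnegative on the tangent cone, we get $(c_l,g_i)=0$. Thus $g_i$ is orthogonal to the normal of every inequality tight at $z^\delta$, except possibly $y(i)\ge0$. The normals tight at $z'$ span the space, so $z'(i)=0$. □

The next lemma is the key step. It prevents moves that lower a prescribed score $W$, and it forces one prescribed coordinate to vanish.

**Lemma 4.2:** *Let $D$ be a stage and $\Delta\subseteq\Delta(D)$ a complex. Let $W$ be an integer function on $\Delta$ with $W(T')\ge W(T)$ for $T'\subseteq T$. Then there is a simple stage $D'$ with $\Delta(D')=\Delta$ such that all linked vertices $z\in D$ and $z'\in D'$ satisfy*

(i) *$W(Z(z'))\ge W(Z(z)\cap T)$ for some $T\in\Delta$ containing $Z(z')$.*

*If a pair $R\subset S\in\Delta$ with $|S-R|=1$ and $W(R)=W(S)$ is given, we can also require*

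(ii) *$Z(z')=S$ whenever $Z(z)=R\subseteq Z(z')$.*

(Proof) Choose $K\ge2$ such that $Ku_T\in D$ for all $T\in\Delta$, and $z\ge u_{Z(z)}/K$ for all vertices $z$ of $D$. Put $\Gamma=K^2+1$. Let $c>\mathbf 0$ be minimized at a vertex $z$. Then $(c,u_{Z(z)})\le K^2(c,u_T)$ for $T\in\Delta$. Since $u_{Z(z)\cap T}\le u_{Z(z)}+u_T$, we obtain

$$
(c,u_{Z(z)\cap T})\le\Gamma\,(c,u_T)\qquad(T\in\Delta).\tag{4.2}
$$

Let $X$ consist of the points

$$
y_T=\Gamma^{-4W(T)}u_T\qquad(T\in\Delta)\tag{4.3}
$$

and, if a pair $R\subset S$ is given, also of

$$
\bar y=\Gamma^{-2}y_S,\qquad q_i=\tfrac12\bar y+\eta\chi_i\quad(i\in R),\tag{4.4}
$$

where $\eta=\frac12\min_T\Gamma^{-4W(T)}$. The stage $D^\circ=\mathrm C(X)+\mathbf R_+^{M+1}$ has complex $\Delta$. Let $D'$ be obtained from it by Lemma 4.1. Suppose that $c$ links $z$ and $z'$. Then the corresponding vertex $z^\circ\in X$ minimizes $c$ over $X$.

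(i) For some $T\in\Delta$ we have $Z(z^\circ)\subseteq T$ and $z^\circ\ge\frac12\Gamma^{-2}y_T$; for the points (4.4) take $T=S$. If $W(Z(z)\cap T)>W(T)$, then (4.2) gives

$$
(c,y_{Z(z)\cap T})\le\Gamma^{-3}(c,y_T)<(c,z^\circ),\tag{4.5}
$$

a contradiction. Hence $W(Z(z)\cap T)\le W(T)\le W(Z(z'))$.

(ii) Here $z^\circ$ vanishes on $R$, so it is $\bar y$ or some $y_T$ with $T\supseteq R$. For such a $T$ we have $W(T)\le W(R)=W(S)$. Using $u_S\le u_R$ and (4.2), we get

$$
(c,\bar y)\le\Gamma^{-2-4W(T)}(c,u_R)\le\Gamma^{-1}(c,y_T).\tag{4.6}
$$

Therefore $z^\circ=\bar y$.

The tangent cone at $\bar y$ is generated by the unit vectors and the vectors $q_i-\bar y$ and $y_T-\bar y$. If $i\in R-T$, then

$$
y_T-\bar y=2(q_i-\bar y)+(y_T-2\eta\chi_i),\qquad y_T-2\eta\chi_i\ge\mathbf 0,\tag{4.7}
$$

so the generator $y_T-\bar y$ can be omitted. Each remaining generator has at most one nonzero coordinate in $S$. Lemma 4.1(ii) gives $Z(z')=S$. □

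Call a step from $z$ to $z'$ *costly* if $Z(z)\not\subseteq Z(z')$.

**Lemma 4.3:** *For $M\ge1$ there are simple stages $D_0,\dots,D_r$ with $\Delta(D_0)\supseteq\dots\supseteq\Delta(D_r)$, and a vertex $z_0$ of $D_0$, with the following property. Every sequence $z_0,z_1,\dots,z_r$ of vertices $z_i\in D_i$ in which consecutive vertices are linked has at least $G(M)$ costly steps.*

(Proof) Take an admissible order and a set $S_0$ with $v(S_0)=G(M)$. Let $S_1,\dots,S_L=\emptyset$ be the sets after $S_0$, in order. Then $\Delta_j=\{S_j,\dots,S_L\}$ is a complex in which $S_j$ is maximal. Define

$$
W_j(R)=\max\{v(T)\mid R\subseteq T\in\Delta_j\}\qquad(R\in\Delta_j).\tag{4.8}
$$

By (2.1), every proper subset $R$ of $S_j$ has $W_{j+1}(R)\ge v(S_j)-1$. Hence

$$
W_{j+1}(R)\ge W_j(R)-1\qquad(R\in\Delta_{j+1}).\tag{4.9}
$$

Let $D_0$ be a simple stage with complex $\Delta_0$, which exists by Lemma 4.1. Choose a vertex $z_0$ of its face on which the coordinates in $S_0$ vanish. Then $Z(z_0)=S_0$.

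We append stages in phases $j=0,\dots,L-1$. In phase $j$, list the proper subsets $R$ of $S_j$ with $W_j(R)=v(S_j)$ as $R_1,\dots,R_p$, in order of nondecreasing cardinality. For each of them in turn, apply Lemma 4.2 to the last stage, with $\Delta_j$, $W_j$ and a pair $R\subset R\cup\{e\}\subseteq S_j$. Both members of this pair have score $v(S_j)$. Finish the phase by applying Lemma 4.2 with $\Delta_{j+1}$, $W_{j+1}$ and no pair.

Consider a linked sequence. Let $Z_0$ be its zero set at the beginning of phase $j$, and let $Z_1,\dots,Z_p,Z'$ be the following zero sets in that phase. Lemma 4.2(i) gives

$$
W_j(Z_0)\le\dots\le W_j(Z_p),\qquad W_{j+1}(Z')\ge W_{j+1}(Z_p\cap T)\tag{4.10}
$$

for some $T\in\Delta_{j+1}$ containing $Z'$. Together with (4.9) this yields

$$
W_{j+1}(Z')\ge W_j(Z_0)-1.\tag{4.11}
$$

We claim that $W_{j+1}(Z')\ge W_j(Z_0)$ if the phase has no costly step. In that case $Z_0\subseteq\dots\subseteq Z_p\subseteq Z'$. So all the $W_j(Z_i)$ are equal, and $W_{j+1}(Z')\ge W_{j+1}(Z_p)$.

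If the claim fails, then $W_{j+1}(Z_p)<W_j(Z_p)$, so the maximum defining $W_j(Z_p)$ is attained at $S_j$. Also $Z_p\ne S_j$, because $Z_p\subseteq Z'\in\Delta_{j+1}$. Thus each $Z_i$ occurs in the list $R_1,\dots,R_p$.

We show by induction that the index of $Z_i$ in the list exceeds $i$. This is clear for $i=0$. The index never decreases, since the sets increase. If $Z_i=R_{i+1}$, then $Z_{i+1}$ is strictly larger by Lemma 4.2(ii), so the index increases. This completes the induction. For $i=p$ we have a contradiction, and the claim follows.

The score starts at $W_0(S_0)=G(M)$ and ends at $W_L(\emptyset)=0$. By (4.11) and the claim, at least $G(M)$ phases contain a costly step. □

### 4.3. A Simple Polytope

A path on a polytope *releases* an inequality when it moves from a vertex where the inequality is tight to one where it is not.

**Theorem 4.4:** *For every $M\ge1$ there are a simple polytope of dimension $M+2$, a vertex, a linear function $t$ and $M$ marked defining inequalities with the following property. Every edge path from that vertex to a maximizer of $t$, along which $t$ strictly increases, releases marked inequalities at least $G(M)$ times.*

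(Proof) Take the stages of Lemma 4.3, put $N=2r+1$, and use each stage twice:

$$
B_s=\rho_sD_{\lfloor s/2\rfloor}\qquad(s=0,\dots,N).\tag{4.12}
$$

Since the complexes decrease, a sufficiently large multiple of any stage is contained in itself and in every earlier stage. So we can choose $0<\rho_0<\rho_1<\cdots$ such that $\frac1NB_{s'}\subseteq B_s$ whenever $s<s'$. Let

$$
Y=\mathrm C\Big(\bigcup_s B_s\times\{s\}\Big),\tag{4.13}
$$

and let $t$ be the last coordinate. This is a polyhedron with recession cone $\mathbf R_+^{M+1}\times\{0\}$, and its vertices have integer heights.

The section of $Y$ at height $s$ is exactly $B_s$. Indeed, consider a segment from height $s''<s$ to height $s'>s$. At height $s$ it gives weight at least $1/N$ to its upper end, and its lower end is nonnegative. So it passes through $B_s$.

Consequently, for $2i\le t\le2i+1$ the section is $\rho(t)D_i$, with $\rho$ affine. The edges crossing this slab correspond to the vertices $z$ of $D_i$.

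Describe $Y$ by the marked inequalities $y(i)\ge0$ $(i\in U)$ and its other facet inequalities. Since $D_i$ is simple, exactly $M+1$ of these are tight inside the slab edge of $z$. The marked ones among them form $Z(z)$. Likewise, $(\rho_0z_0,0)$ is a simple vertex, and its only increasing edge is the slab edge of $z_0$.

Consider an increasing path in $Y$ from this vertex to height $N$. It crosses the slabs along the edges of vertices $z_0,z_1,\dots,z_r$. Between heights $2i+1$ and $2i+2$ it runs along a single bounded edge. This edge is the set of minimizers of some function $(c,y)+\theta t$, and boundedness forces $c>\mathbf 0$. Restricting the function to the two sections shows that $z_i$ and $z_{i+1}$ are linked.

Now perturb the constant terms generically, so that $Y$ becomes simple. Edge directions are preserved, so a strictly increasing path corresponds to a path of the kind just considered. The slab edges lie on exactly $M+1$ inequalities, and hence keep their tight sets. Each costly step of $z_0,\dots,z_r$ therefore causes a release between the two corresponding slab edges. By Lemma 4.3 there are at least $G(M)$ releases.

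Finally, add a generic inequality $\sum_iy(i)\le H$ that holds strictly at all vertices. This makes the polyhedron bounded. It does not affect the paths, since every increasing edge was already bounded. □

The function $t$ is constant on some edges. The simplex method does not use these edges, since their reduced costs are zero.

### 4.4. Passing to Problem (P)

Writing a linear program with a convexity constraint is standard; compare [5, Section 3.1]. We must also control Step 0. There we use Wolfe's own rules: start at a point of least norm, and insert a point having the least inner product with the current solution.

**Lemma 4.5:** *Let a simple $d$-polytope be given by $d+k$ inequalities, together with a vertex and an affine function $f$ that is positive on the polytope. Then there is an instance of* **(P)** *in $\mathbf R^{k+1}$, with one point for each inequality and one additional point, such that the following hold.*

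(i) *Step 0 produces a corral corresponding to the given vertex.*

(ii) *All executions are nondegenerate. They correspond to the edge paths along which $f$ strictly decreases to its minimum, and a point enters the corral exactly when its inequality is released.*

(Proof) Use the slacks $\xi_1,\dots,\xi_d$ of the inequalities tight at the given vertex as coordinates. The other slacks are $\xi_{d+i}=(b-A\xi)_i$, with $b>\mathbf 0$. The columns $A_j$ are nonzero by boundedness. Write $f=\gamma_0+\sum_{j\le d}\gamma_j\xi_j$. In $\mathbf R\times\mathbf R^k$ put

$$
p_0=(\gamma_0,-b),\qquad p_j=p_0+\sigma_j(\gamma_j,A_j)\quad(1\le j\le d),\qquad p_{d+i}=p_0+\sigma_{d+i}(0,\chi_i)\quad(1\le i\le k).\tag{4.14}
$$

Let $V_k=\mathbf R\times\{\mathbf 0\}$. Choose the $\sigma_j$ large and such that the points are distinct, with the last $k$ of them much larger than the first $d$.

The feasible weights are $w_j=\xi_j/\sigma_j$ $(j\ge1)$, for $\xi$ in the polytope, together with $w_0=1-\sum_{j\ge1}w_j$, which is positive. They represent the point $(f(\xi),\mathbf 0)$.

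(i) Among the projected points, $-b$ has the least norm. Suppose that Wolfe's current corral consists of the projections of $p_0$ and of $p_{d+i}$ $(i\in J)$. Its solution $y$ is $-b$ with the coordinates in $J$ set to zero.

The inner product of $y$ with the projection of $p_j$, minus $\|y\|^2$, equals $\sigma_j(y,A_j)$ for $1\le j\le d$. It equals $-\sigma_{d+i}b_i$ for $j=d+i$ with $i\notin J$. Hence a point of the latter kind is inserted. The new weights are positive, so nothing is deleted. After $k$ insertions we have $y=\mathbf 0$, with the weights of the given vertex.

(ii) At a vertex, the support $Q$ has $k+1$ points whose projections are affinely independent. So $\mathrm A(Q)$ is a hyperplane meeting $V_k$ only in $x_0\ne\mathbf 0$. Thus $(Q,x_0)$ is a corral, and $\hat H=\mathrm A(Q)$ is unique.

A point $p_j\notin Q$ lies on the side of the origin exactly when $f$ decreases along the edge releasing inequality $j$. After its insertion, $\mathrm A(Q)$ is the whole space and $x_0$ moves toward the origin. The weights run along that edge to its other end. There exactly one point is deleted, since the polytope is simple. □

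**Theorem 4.6:** *We have $E(M)=G(M)$ for all $M\ge1$. The value is attained by an instance with $n=k+1$ and $m=k+M+3$, started by Step 0, on which every execution is nondegenerate.*

(Proof) Apply Lemma 4.5 to the polytope of Theorem 4.4, with $f$ equal to a large constant minus $t$. Mark the points of the marked inequalities. Every execution then has at least $G(M)$ entries. The reverse inequality is Theorem 3.1. □

## 5. Estimating the Value of the Game

A *connected layer family* on $U$ is a sequence $F_1,\dots,F_\lambda$ of disjoint nonempty families of $d$-subsets with the following property [6]. For every $R\subseteq U$, the indices of the layers containing a superset of $R$ form an interval.

**Lemma 5.1:** *If a connected layer family on $M$ elements has $\lambda$ layers, then $G(M)\ge\lambda-1$.*

(Proof) Let $h(R)$ be the last index of a layer containing a superset of $R$, with $h(R)=0$ if there is none. Order the sets by increasing $h$, breaking ties by decreasing cardinality. This order is admissible.

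We show by backward induction that $v(R)\ge\lambda-h(R)$ whenever $h(R)\ge1$. We may assume $h(R)<\lambda$, so that $R\neq\emptyset$. Let the first player remove $i$.

If $h(R-\{i\})=h(R)$, the second player answers with $R-\{i\}$. Otherwise the interval property gives a set $T\in F_{h(R)+1}$ containing $R-\{i\}$. It has $h(T)=h(R)+1$, and the second player answers with $T$. In both cases the bound follows. Finally, take $R\in F_1$. □

The next bound is due, up to the constant, to [6]. We include a short proof, which like theirs uses the Lovász local lemma.

**Lemma 5.2:** *There are connected layer families on $M$ elements with $(\frac1{64}-o(1))M^2/\ln M$ layers.*

(Proof) Put $d=\lfloor M/4\rfloor$ and $q=\lfloor d/(4\ln d)\rfloor$. Take disjoint sets $U_1,U_2\subseteq U$ of size $2d$. Color the $d$-subsets of $U_1\cup U_2$ independently and uniformly with $q$ colors.

For a $(d-1)$-set $R$ and $\nu\in\{1,2\}$, consider the event that some color is missing among the sets $R\cup\{i\}$ with $i\in U_\nu-R$. Its probability is at most $qe^{-d/q}\le d^{-3}$. It shares colored sets with at most $2d^2$ other such events. By the local lemma, for large $d$ some coloring avoids all these events.

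For $0\le s\le d$ and each color, form a layer from the $d$-sets of that color having $s$ elements in $U_1$. Order the layers first by $s$ and then by color. A $d$-set lies in one layer. A smaller subset $R$ of $U_1\cup U_2$ has a superset in exactly those layers with $|R\cap U_1|\le s\le d-|R\cap U_2|$, whatever their color. These layers form an interval. The number of layers is $(d+1)q$. □

The upper bound follows the halving argument of [8, 9].

**Lemma 5.3:** *For $M\ge1$,*

$$
G(M)\le G(M-1)+2G(\lfloor M/2\rfloor)+1.\tag{5.1}
$$

(Proof) Fix an admissible order. Let $X$ consist of the $\lfloor M/2\rfloor+1$ elements whose singletons come last.

For $i\in X$, the sets after $\{i\}$ involve at most $\lfloor M/2\rfloor$ elements altogether. Hence $v(\{i\})\le1+G(\lfloor M/2\rfloor)$. From any position containing $i$, the first player can reach $\{i\}$ within $G(M-1)$ rounds by never removing $i$.

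From a position disjoint from $X$, the first player follows an optimal strategy for the induced order on the subsets of $U-X$. Within $G(\lfloor M/2\rfloor)$ rounds the game ends or reaches a position meeting $X$. Adding the three bounds gives (5.1). □

**Theorem 5.4:** *As $M\to\infty$,*

$$
\Big(\frac1{64}-o(1)\Big)\frac{M^2}{\ln M}\ \le\ E(M)\ \le\ (2M)^{1+\log_2M}.\tag{5.2}
$$

*Moreover, every connected layer family on $M$ elements has at most $E(M)+1$ layers. Both statements remain true if $E(M)$ is defined using only the nondegenerate instances of Theorem 4.6.*

(Proof) By Theorem 4.6 we may replace $E$ by $G$. The lower bound and the statement on layers follow from Lemmas 5.1 and 5.2. Summing (5.1), with $G(0)=0$, gives $G(M)+1\le2M\,(G(\lfloor M/2\rfloor)+1)$. Iterating this inequality gives the upper bound. □

## References

[1] E. Bach, Y. Disser, S. Huiberts and N. Mosis: An unconditional lower bound for the active-set method in almost-linear programming. arXiv:2507.16648.

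[2] B. Benedetti and G. Menara: Diameter bounds for complexes that are close to flag or close to normal. arXiv:2611.08071.

[3] A. E. Black and L. Xue: Any proof of polynomial Hirsch must be completely incoherent. arXiv:2607.11628.

[4] J. A. De Loera, J. Haddock and L. Rademacher: The minimum Euclidean-norm point in a convex polytope: Wolfe's combinatorial algorithm is exponential. *SIAM Journal on Computing* **49** (2020) 138-169.

[5] Y. Disser and N. Mosis: Wolfe's minimum-norm-point method generalizes the simplex method. arXiv:2611.12680.

[6] F. Eisenbrand, N. Hähnle, A. Razborov and T. Rothvoß: Diameter of polyhedra: limits of abstraction. *Mathematics of Operations Research* **35** (2010) 786-794.

[7] S. Fujishige, X. Liu and X. Zhang: An algorithm for solving the minimum norm point problem over the intersection of a polytope and an affine set. Discussion Paper No. 621, Institute of Socio-Economic Planning, University of Tsukuba (March 1995).

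[8] G. Kalai: Upper bounds for the diameter and height of graphs of convex polyhedra. *Discrete and Computational Geometry* **8** (1992) 363-372.

[9] G. Kalai and D. J. Kleitman: A quasi-polynomial bound for the diameter of graphs of polyhedra. *Bulletin of the American Mathematical Society* **26** (1992) 315-316.

[10] V. Klee and D. W. Walkup: The $d$-step conjecture for polyhedra of dimension $d<6$. *Acta Mathematica* **117** (1967) 53-78.

[11] J. Matoušek, M. Sharir and E. Welzl: A subexponential bound for linear programming. *Algorithmica* **16** (1996) 498-516.

[12] F. Santos: A counterexample to the Hirsch conjecture. *Annals of Mathematics* **176** (2012) 383-412.

[13] M. J. Todd: The monotonic bounded Hirsch conjecture is false for dimension at least 4. *Mathematics of Operations Research* **5** (1980) 599-601.

[14] P. Wolfe: Finding the nearest point in a polytope. *Mathematical Programming* **11** (1976) 128-149.
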